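\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Test}{\mathsf{T}}

\begin{document}

\title{Uniform Optimality in Finite Zero-Sum Semi-Markov Games with Vanishing State-Action-Dependent Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the theorem of Mertens and Neyman, patient players of a finite stochastic game can play almost optimally without knowing the discount factor. This paper determines when the same is possible for discount factors that depend on the state and the actions. We consider a zero-sum semi-Markov game with finite state and action spaces and finite mean sojourn times; no ergodicity is assumed. The discount factors and normalized payoff functions range over a semialgebraic family in which the discount factors vanish together, possibly at different speeds. We prove that a player has, for each $\varepsilon>0$, one strategy that is $\varepsilon$-optimal for all sufficiently small members of the family if and only if certain one-stage inequalities, derived from the Shapley equation, are solvable. It follows that a uniform value exists if and only if the discounted values converge to a common limit along all convex combinations, with fixed weights, of members of the family. Both properties are decidable for algebraic data, and the strategy is given by a projected gradient-type algorithm. Finally, examples show that repeated matching pennies can have a limit value but no uniform value, and that neither of our two conditions on the family can be dropped.
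\end{abstract}
\textbf{Keywords:} Semi-Markov game, state-action-dependent discount factor, uniform value, Shapley equation, approachability.

\section{Introduction}\label{sec1}

A stochastic game describes a conflict in which the players' actions determine both the current payoff and the evolution of a state. Its solution depends on how the future is discounted. Discount factors are rarely known exactly, so it matters whether a player can do well without knowing them.

The work most relevant to this question falls into three groups. The first treats \emph{fixed} discount factors. It begins with \cite{Shapley1953}, whose stopping probabilities already depend on the state and the actions. \emph{Semi-Markov games} (SMGs), in which the time between decisions is random, are studied by \cite{Lal1992} and \cite{Jaskiewicz2002}; their results on long-run payoffs use ergodicity conditions. State-action-dependent discount factors are treated on general spaces by \cite{Gonzalez2019} in discrete time and by \cite{Yu2021} for SMGs. The latter paper, which is our starting point, is motivated by interest rates that vary with the market and with policy. It proves that the value and optimal stationary strategies exist, and computes them for finite games by value iteration. These strategies use the whole discount function, and the error bound of the iteration degenerates as the discount factors tend to zero.

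The second group treats \emph{one vanishing} discount factor. For finite decision processes, one stationary policy is optimal for all small discount factors \citep{Blackwell1962}. In games this fails even approximately, as the Big Match shows \citep{BlackwellFerguson1968}. Nevertheless the discounted values of a finite game converge \citep{Bewley1976}, and \cite{MertensNeyman1981} prove that the limit is a \emph{uniform value}: each player has a history-dependent strategy that almost guarantees it for all small discount factors. The conclusion extends to decreasing weights on the stages \citep{NeymanSorin2010}, and limits to further extensions are found by \cite{Ziliotto2016} and \cite{Neyman2026}. In these works the weight of a stage does not depend on the play.

The third group treats \emph{several vanishing} discount factors. \cite{deAlfaro2003} show that iterated limits of values with state-dependent discounting solve parity games, and \cite{Asadi2024} study the complexity of approximating such limits. These results concern values. For strategies, the closest result that we know is due to \cite{GimbertZielonka2010}: in games of perfect information, along a rational curve of discount factors, one pair of pure stationary strategies is eventually optimal. We know of no published criterion for games with simultaneous moves.

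In this paper we give such a criterion. The new difficulty is that the players control the discounting. Different discount functions measure the same play by different clocks, and a surplus on one clock may be a deficit on another. The single counter of Mertens and Neyman is then not enough, and their conclusion can fail.

Our contributions are the following. They concern finite SMGs with finite mean sojourn times. In (1) and (2), the family of discount factors and normalized payoffs is semialgebraic and its discount factors vanish together (Assumption~\ref{ass2}).
(1) For each player separately, we give a necessary and sufficient condition for the existence of strategies that are $\varepsilon$-optimal for all small members of the family (Theorem~\ref{thm1}). The family may have any dimension, and the values need not converge. The condition is decidable for algebraic data.
(2) We prove that a uniform value exists if and only if the values converge to a common limit along convex combinations, with fixed weights, of members of the family (Theorem~\ref{thm2}). For a convex family, convergence of the values therefore suffices. The Mertens--Neyman theorem for discounted payoffs is the case of a ray.
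(3) For discount factors of power type, a uniform value exists whenever the exponents avoid finitely many hyperplanes, and the players need to know the exponents only approximately (Theorem~\ref{thm3}). On such a hyperplane it can fail even with one state (Example~\ref{ex1}). Both parts of Assumption~\ref{ass2} are needed (Example~\ref{ex2}).

Several ideas in the proof are borrowed. Semialgebraic estimates go back to \cite{Bewley1976}, and adapting an auxiliary discounted game to the play is the idea of \cite{MertensNeyman1981}. Meeting many linear constraints by meeting a changing convex combination of them is the approachability method of \cite{Blackwell1956}. We implement it by the gradient algorithm of \cite{Zinkevich2003}, in the manner of \cite{Abernethy2011}. Approachability of time averages in stochastic games is studied by \cite{Shimkin1993}, \cite{Milman2006} and \cite{Flesch2018}. Here there is no common time over which to average, and the errors must be summable over all time scales.

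Section~\ref{sec2} describes the model. Section~\ref{sec3} states the criterion, proves its necessity and derives its consequences. Section~\ref{sec4} proves its sufficiency by constructing the strategy. Section~\ref{sec5} gives the examples, and Section~\ref{sec6} concludes.

\section{Two-Person Zero-Sum Semi-Markov Game Model}\label{sec2}

\noindent Notation: $\|\cdot\|$ is the maximum norm, and $\varphi\cdot q:=\sum_z\varphi(z)q(z)$ for functions on a finite set. Other products of functions are pointwise.

We use the model of \cite{Yu2021} with finite spaces. Its dynamics are given by
$$\{X,\ (A(x),B(x),x\in X),\ Q(t,y|x,a,b)\}.$$

\noindent$\bullet$ $X$ is a finite set of states. $A(x)$ and $B(x)$ are the nonempty finite action sets of the maximizer P1 and the minimizer P2. Let $K:=\{(x,a,b):x\in X,\ a\in A(x),\ b\in B(x)\}$.

\noindent$\bullet$ For $k\in K$, $Q(t,y|k)$ is the probability that the sojourn time is at most $t$ and the next state is $y$. Sojourn times are positive and finite. Let $P(y|k):=\lim_{t\to\infty}Q(t,y|k)$.

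\noindent$\bullet$ $Z:=\{(x,a,b,y):P(y|x,a,b)>0\}$ is the set of \emph{transitions}. A function on $K$ is also regarded as a function on $Z$.

At stage $n$ both players know the history $(t_0,x_0,a_0,b_0,\dots,t_n,x_n)$, where $t_n$ is the $n$th decision epoch, and they choose their actions independently. A \emph{strategy} assigns a mixed action to each history in a measurable way. It is \emph{stationary} if this action depends only on the current state.

An initial state $x$ and strategies $\pi^1,\pi^2$ determine an expectation $\E=\E_x^{\pi^1,\pi^2}$. We write $Z_n=(X_n,A_n,B_n,X_{n+1})$ for the $n$th transition, $S_n$ for its sojourn time, and $k(t)\in K$ for the state and actions in force at time $t$. The history at stage $n$ generates the $\sigma$-algebra $\cF_n$. All stopping times count stages and refer to $(\cF_n)$.

\begin{definition}
An \emph{evaluation} is a pair $e=(\alpha,r)$ of functions on $K$ with $\alpha>0$ and $0\le r\le\alpha$. Here $\alpha$ is the discount factor, expressed as a rate, and $r$ is the payoff function. The \emph{size} of $e$ is $|e|:=\|\alpha\|$, and its expected discounted payoff is
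\begin{equation}\label{eq:V}
V_e(x,\pi^1,\pi^2):=\E\Big[\int_0^\infty \exp\Big(-\int_0^t\alpha(k(s))\,ds\Big)\,r(k(t))\,dt\Big]\in[0,1].
\end{equation}
\end{definition}

\begin{remark}
The condition $0\le r\le\alpha$ fixes the scale on which errors are measured. Replacing $r$ by $cr+c'\alpha$ replaces $V_e$ by $cV_e+c'$, so any payoff function can be normalized in this way with $c>0$. We write $g_e:=r/\alpha$. The main case is that in which $g_e$ is fixed and only $\alpha$ varies. For constant $\alpha$ this is the usual normalized discounted payoff.
\end{remark}

Each $V_e$ has a value $V_e^*(x)$ \citep[Theorem~1]{Yu2021}. A strategy $\pi^1$ is \emph{$\varepsilon$-optimal for $e$} if $V_e(x,\pi^1,\pi^2)\ge V_e^*(x)-\varepsilon$ for all $x$ and $\pi^2$. A \emph{family} is a set $\cE$ of evaluations such that $\cE_s:=\{e\in\cE:|e|\le s\}$ is nonempty for every $s>0$.

\begin{definition}
(1) A family $\cE$ is \emph{uniformly solvable for P1} if for each $\varepsilon>0$ there are $s>0$ and a strategy of P1 that is $\varepsilon$-optimal for every $e\in\cE_s$. The definition for P2 is symmetric.

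(2) A function $v$ on $X$ is the \emph{uniform value on $\cE$} if for each $\varepsilon>0$ there are $s>0$ and strategies $\pi^1_*,\pi^2_*$ such that
$$V_e(x,\pi^1,\pi^2_*)-\varepsilon\le v(x)\le V_e(x,\pi^1_*,\pi^2)+\varepsilon\qquad\text{for all }x,\ \pi^1,\ \pi^2\text{ and }e\in\cE_s .$$
\end{definition}

Thus $v$ is the uniform value if and only if $\cE$ is uniformly solvable for both players and $V_e^*\to v$ as $|e|\to0$ in $\cE$. Note that the opponent's reply may depend on $e$. Statements about P2 follow from those about P1 by exchanging the players and replacing $r$ by $\alpha-r$.

\section{Optimality Analysis}\label{sec3}

In this section we state the assumptions, reduce the payoff to a discrete-time one, and characterize uniform solvability.

\begin{assumption}\label{ass1}
For each $z=(k,y)\in Z$, the mean sojourn time $\tau(z):=\int_0^\infty t\,Q(dt,y|k)/P(y|k)$ is finite.
\end{assumption}

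\begin{assumption}\label{ass2}
(a) $\cE$ is semialgebraic, that is, a finite union of sets each defined by finitely many polynomial equations and inequalities in $(\alpha,r)$.

(b) For each $s>0$ there is $\alpha_0>0$ such that every $e=(\alpha,r)\in\cE$ with $|e|\ge s$ satisfies $\alpha\ge\alpha_0$.
\end{assumption}

\begin{remark}
Part (b) says that if one coordinate of $\alpha$ tends to zero within $\cE$, then all of them do. Their ratios may be unbounded, as for $(\lambda,\lambda^2,\lambda^3)$. Assumption~\ref{ass1} is in force from now on. Assumption~\ref{ass2} is used only where it is stated.
\end{remark}

We use three standard facts; see \cite{Tarski1951} and \citet[Chapter~2]{BCR1998}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula over the real field is semialgebraic. The truth of a first-order sentence with real algebraic coefficients is decidable.
\item[(S2)] Let $\psi$ be a semialgebraic function on $(0,1)$. If it is bounded, it has a limit at $0$. If it is positive, then $\psi(t)>t^m$ for some integer $m\ge1$ and all small $t$.
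\item[(S3)] The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial.
\end{itemize}

For an evaluation $e$ put $d_e:=\tau\alpha$, a function on $Z$. Only small evaluations matter, so we always assume $d_e\le1/2$. Define
$$D_n^e:=\prod_{l<n}\big(1-d_e(Z_l)\big),\qquad W_e(x,\pi^1,\pi^2):=\E\sum_{n\ge0}D_n^e\,(d_eg_e)(Z_n).$$

\begin{lem}\label{lem1}
As $|e|\to0$, $V_e-W_e\to0$ uniformly in $x,\pi^1,\pi^2$.
\end{lem}

\begin{proof}
Write $d_n=d_e(Z_n)$, $D_n=D_n^e$, $\zeta_n=1-\exp(-\alpha(Z_n)S_n)$ and $D_n'=\prod_{l<n}(1-\zeta_l)$. Let $\E_n$ be the conditional expectation given $\cF_n$ and $Z_n$, and let $d_n'=\E_n\zeta_n$. By Assumption~\ref{ass1} and dominated convergence, there is $\eta=\eta(|e|)\to0$ such that
$$d_n\le\eta,\qquad(1-\eta)d_n\le d_n'\le d_n,\qquad\E_n\zeta_n^2\le\eta d_n .$$
Assume $\eta\le1/2$. Integrating (\ref{eq:V}) over each sojourn gives $V_e=\E\sum_nD_n'd_n'g_e(Z_n)$. Also $\E\sum_nD_n'd_n'=\E\sum_nD_nd_n=1$, so that $\E\sum_nD_n'd_n\le2$. Since $0\le g_e\le1$,
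\begin{equation}\label{eq:tv}
|V_e-W_e|\le\E\sum_n\max\{D_nd_n-D_n'd_n',\,0\}.
\end{equation}
The difference $\Delta_n=D_n'-D_n$ satisfies $\Delta_0=0$ and $\Delta_{n+1}=(1-d_n)\Delta_n-D_n'(\zeta_n-d_n)$. Hence
$$\E_n\Delta_{n+1}^2\le(1-d_n)\Delta_n^2+4\eta D_n'd_n,$$
and summation yields $\E\sum_nd_n\Delta_n^2\le8\eta$.

Let $T$ be the first $n$ with $D_n\le\eta$. Then $\sum_{n<T}d_n\le1+\log(1/\eta)$. The terms of (\ref{eq:tv}) with $n\ge T$ add up to at most $\eta$. Each other term is at most $d_n|\Delta_n|+\eta D_n'd_n$. By the Cauchy--Schwarz inequality,
$$|V_e-W_e|\le3\eta+\sqrt{8\eta(1+\log(1/\eta))}\longrightarrow0 .$$
\end{proof}

For a function $u$ on $X$ and $z=(x,a,b,y)$, put $u^+(z):=u(y)$ and $\nabla u(z):=u(y)-u(x)$. For a function $\varphi$ on $Z$ and a mixed action $\mu$ on $A(x)$, put
$$\varphi(x,\mu,b):=\sum_{a,y}\mu(a)P(y|x,a,b)\,\varphi(x,a,b,y).$$
For a stationary strategy $f$, we write $\varphi(x,f,b)$ when $\mu=f(\cdot|x)$.

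By \cite{Shapley1953}, there is a unique $u_e:X\to[0,1]$ such that the \emph{residual}
\begin{equation}\label{eq:res}
\ell_e:=d_e(g_e-u_e^+)+\nabla u_e
\end{equation}
satisfies the Shapley equation $\max_\mu\min_b\ell_e(x,\mu,b)=0$ for all $x$. By (S1), the map $e\mapsto u_e$ is semialgebraic. It is continuous by the contraction property of that equation. For any $u$ and any $T\le\infty$, telescoping gives
\begin{equation}\label{eq:tel}
\sum_{n<T}D_n^e\big[d_e(g_e-u^+)+\nabla u\big](Z_n)=\sum_{n<T}D_n^e(d_eg_e)(Z_n)+D_T^eu(X_T)-u(X_0),
\end{equation}
where discounted terms at $T=\infty$ are zero. In particular,
\begin{equation}\label{eq:gap}
W_e(x,\pi^1,\pi^2)-u_e(x)=\E\sum_nD_n^e\ell_e(Z_n).
\end{equation}
So $u_e$ is the value of $W_e$, and $\|V_e^*-u_e\|\to0$ as $|e|\to0$ by Lemma~\ref{lem1}. None of the properties in our theorems changes if $(V_e,V_e^*)$ is replaced by $(W_e,u_e)$. In the proofs, and in the next two lemmas, $\varepsilon$-optimality refers to $W_e$.

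We can now state the criterion. Put $N_0:=|Z|+1$.

\begin{definition}\label{def:test}
The family passes the test $\Test(\rho,s,N)$ if the following holds. For all $e_1,\dots,e_N\in\cE_s$ and every probability vector $(c_1,\dots,c_N)$, there are a stationary strategy $f$ of P1 and a function $h$ on $X$ with $\|h\|\le\rho$ such that, for all $x\in X$ and $b\in B(x)$,
\begin{align}
\Big(\sum_jc_j\ell_{e_j}+\rho\sum_jd_{e_j}+\nabla h\Big)(x,f,b)&\ge0,\label{eq:T1}\\
\ell_e(x,f,b)&\ge-\rho\qquad\text{for all }e\in\cE_s.\label{eq:T2}
\end{align}
\end{definition}

Inequality (\ref{eq:T1}) controls the accumulated loss for one average of the evaluations. Inequality (\ref{eq:T2}) excludes a large loss in a single stage for any evaluation. The test remains true when $s$ is decreased.

\begin{lem}\label{lem2}
Let $d_e\le d\le1$ on $Z$ and $D_n:=\prod_{l<n}(1-d(Z_l))$. Then $\sum_nD_n\ell_e(Z_n)\le1$ on every play. If $\pi^1$ is $\varepsilon$-optimal for $e$, then for every $x$, $\pi^2$ and stopping time $T$,
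$$\E\sum_{n<T}D_n\ell_e(Z_n)\ge-\varepsilon .$$
\end{lem}

\begin{proof}
The full sum telescopes to $\sum_nD_n[d_eg_e+(d-d_e)u_e^+](Z_n)-u_e(X_0)$, which is at most $\sum_nD_nd(Z_n)=1$.

For the second claim, first let $d=d_e$. Let P2 follow $\pi^2$ before $T$ and a minimax action of the Shapley equation from $T$ on. The terms of (\ref{eq:gap}) with $n\ge T$ then have nonpositive expectation, and the claim follows. In general, $D_n/D_n^e$ is adapted and nonincreasing. With the stopping times $T_t:=\inf\{n:D_n/D_n^e\le t\}$,
$$\sum_{n<T}D_n\ell_e(Z_n)=\int_0^1\sum_{n<T\wedge T_t}D_n^e\ell_e(Z_n)\,dt ,$$
and the first case applies for each $t$.
\end{proof}

\begin{lem}\label{lem3}
Suppose that for all $N$ and $\varepsilon>0$ there is $s>0$ such that any $N$ members of $\cE_s$ have a common $\varepsilon$-optimal strategy of P1. Then for all $N$ and $\rho>0$ there is $s>0$ such that $\Test(\rho,s,N)$ holds.
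\end{lem}

\begin{proof}
Assume $\rho\le1$ and put $\delta=\rho/9$. The set of limit points of $u_e$, as $|e|\to0$ in $\cE$, is compact. Choose limit points $v_1,\dots,v_M$ such that every limit point is within $\delta$ of one of them, and put $\varepsilon=\delta\rho/(4M)$. Choose $s$ so that any $N+M$ members of $\cE_s$ have a common $\varepsilon$-optimal strategy, and so that every $e\in\cE_s$ satisfies $N\|d_e\|\le\delta$ and $\min_i\|u_e-v_i\|\le2\delta$.

Fix $e_1,\dots,e_N\in\cE_s$ and weights $c_j$. Put
$$d=\sum_jd_{e_j},\qquad\ell=\sum_jc_j\ell_{e_j},\qquad D_n=\prod_{l<n}(1-d(Z_l)).$$
Choose $e_1',\dots,e_M'\in\cE_s$ with $d_{e_i'}\le d$ and $\|u_{e_i'}-v_i\|\le\delta$. Call a mixed action $\mu$ \emph{safe} at $x$ if $\ell_{e_i'}(x,\mu,b)\ge-\delta$ for all $i$ and $b$. Each $\ell_e$ with $e\in\cE_s$ is within $8\delta$ of some $\ell_{e_i'}$, so safe actions satisfy (\ref{eq:T2}).

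\emph{Step 1: a good strategy that uses only safe actions.} Let $\pi$ be $\varepsilon$-optimal for all the $e_j$ and $e_i'$. By Lemma~\ref{lem2} with $T=1$, its first mixed action is safe at every initial state. Let $\hat\pi$ follow $\pi$, except that whenever $\pi$ prescribes an unsafe action, it forgets the past and restarts $\pi$ from the current state. Then $\hat\pi$ uses only safe actions.

Fix $x$ and $\pi^2$, and let $0=R_0<R_1<\cdots$ be the starting stages under $\hat\pi$. Put $J=\E\sum_{l\ge1}D_{R_l}$, which is finite because $\min d>0$. Let $J_i$ be the part of $J$ coming from restarts at which the constraint for $e_i'$ was violated, so that $J\le\sum_iJ_i$.

Conditionally on $\cF_{R_l}$, apply Lemma~\ref{lem2} to $\pi$ and the following reply and stopping time. P2 follows $\pi^2$ until $\pi$ prescribes an unsafe action. If this action violates the constraint for $e_i'$, he plays a violating $b$ and stops after that stage. Otherwise he stops at once. We obtain
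$$\E\Big[\sum_{R_l\le n<R_{l+1}}D_n\ell_{e_i'}(Z_n)-\delta D_{R_{l+1}}\mathbf 1\{i\text{ is violated at }R_{l+1}\}\ \Big|\ \cF_{R_l}\Big]\ge-\varepsilon D_{R_l}.$$
Summing over $l$ and using the first claim of Lemma~\ref{lem2} gives $\delta J_i\le1+\varepsilon(1+J)$. Summing over $i$ gives $\delta J\le M+\delta(1+J)/2$, whence $1+J\le4M/\delta$.

Now let $T$ be any stopping time. Apply Lemma~\ref{lem2} to each $e_j$ on each interval $R_l\le n<R_{l+1}\wedge T$, and take the average with weights $c_j$. This gives
\begin{equation}\label{eq:hat}
\E_x^{\hat\pi,\pi^2}\sum_{n<T}D_n\ell(Z_n)\ge-\varepsilon(1+J)\ge-\rho .
\end{equation}

\emph{Step 2: passage to a stationary strategy.} The safe actions at each state form a nonempty compact set. By contraction, the equation
$$h(x)=\min\Big\{0,\ \max_{\mu\text{ safe at }x}\ \min_b\big(\ell+(1-d)h^+\big)(x,\mu,b)\Big\},\qquad x\in X,$$
has a unique solution $h\le0$. Let P2 answer each mixed action of $\hat\pi$ by a minimizing $b$, and let $T$ be the first $n$ with $h(X_n)=0$. The process $\sum_{l<n}D_l\ell(Z_l)+D_nh(X_n)$, stopped at $T$, is a bounded supermartingale. So the left side of (\ref{eq:hat}) is at most $h(x)$, and $-\rho\le h\le0$.

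Let $f(\cdot|x)$ attain the maximum in the equation for $h$. Then $(\ell+\nabla h-dh^+)(x,f,b)\ge0$ for all $x,b$. Since $-dh^+\le\rho d$, this implies (\ref{eq:T1}).
\end{proof}

We now come to the main results.

\begin{thm}\label{thm1}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold. The following are equivalent.

(a) $\cE$ is uniformly solvable for P1.

(b) For all $N$ and $\varepsilon>0$ there is $s>0$, which may depend on $N$, such that any $N$ members of $\cE_s$ have a common $\varepsilon$-optimal strategy of P1.

(c) For each $\rho>0$ there is $s>0$ such that $\Test(\rho,s,N_0)$ holds.
\end{thm}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem3}. That (c) implies (a) is Theorem~\ref{thm4} of Section~\ref{sec4}, whose proof does not use the rest of this section.
\end{proof}

For the uniform value, the test can be expressed by discounted values alone. Convex combinations of evaluations are taken coordinatewise in $(\alpha,r)$. They are evaluations, but need not belong to $\cE$.

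\begin{thm}\label{thm2}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold. A function $v$ is the uniform value on $\cE$ if and only if, for every $N$ and every fixed probability vector $(c_1,\dots,c_N)$,
\begin{equation}\label{eq:hull}
V^*_{c_1e_1+\dots+c_Ne_N}\longrightarrow v\qquad\text{as }\max_j|e_j|\to0\text{ with }e_1,\dots,e_N\in\cE .
\end{equation}
It suffices to check $N=N_0$.
\end{thm}

\begin{proof}
For $e=\sum_jc_je_j$ we have $d_e=\sum_jc_jd_{e_j}$ and $d_eg_e=\sum_jc_jd_{e_j}g_{e_j}$.

($\Rightarrow$) Discard zero weights and let $c_*=\min_jc_j$. Given $\rho>0$, use Lemma~\ref{lem3} to choose $s$ such that $\Test(\rho,s,N)$ holds and $\|u_{e'}-v\|\le\rho$ for $e'\in\cE_s$. For $e_1,\dots,e_N\in\cE_s$, take $f,h$ from the test and put $u=\sum_jc_ju_{e_j}+h$. Then $\|u-v\|\le2\rho$, $\|u-u_{e_j}\|\le3\rho$ and $\sum_jd_{e_j}\le d_e/c_*$. So (\ref{eq:T1}) gives
$$\big[d_e(g_e-u^+)+\nabla u\big](x,f,b)\ge-(3+1/c_*)\rho\,d_e(x,f,b).$$
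By (\ref{eq:tel}) and $\sum_nD_n^ed_e(Z_n)=1$, we get $W_e(x,f,\pi^2)\ge u(x)-(3+1/c_*)\rho$ for every $\pi^2$. Hence $u_e\ge v-(5+1/c_*)\rho$. The same argument for P2 gives the upper bound, and (\ref{eq:hull}) follows.

($\Leftarrow$) Assume (\ref{eq:hull}) for $N=N_0$. Taking all $e_j$ equal shows that the values converge to $v$ on $\cE$. By Theorem~\ref{thm1} and symmetry, it remains to verify the test for P1.

Given $\rho>0$, choose a finite set $\Gamma$ of probability vectors such that every probability vector in $\mathbb R^{N_0}$ is within $\rho/2$ of $\Gamma$. Choose $s$ such that $\|u_e-v\|\le\rho/8$ and $\|d_e\|\le\rho/4$ whenever $e$ is a combination of members of $\cE_s$ with weights in $\Gamma$. This includes all $e\in\cE_s$.

Given $e_j\in\cE_s$ and weights $c$, take $c'\in\Gamma$ with $\|c-c'\|\le\rho/2$ and put $e=\sum_jc_j'e_j$. Let $f$ satisfy $\ell_e(x,f,b)\ge0$ for all $x,b$, and let $h=u_e-\sum_jc_ju_{e_j}$. Then $\|h\|\le\rho/4$ and
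$$\sum_jc_j\ell_{e_j}+\nabla h-\ell_e=\sum_jd_{e_j}\big[c_j(g_{e_j}-u_{e_j}^+)-c_j'(g_{e_j}-u_e^+)\big]\ge-\rho\sum_jd_{e_j},$$
which gives (\ref{eq:T1}). Finally, $\|\ell_{e'}-\ell_e\|\le\rho$ for all $e'\in\cE_s$, which gives (\ref{eq:T2}).
\end{proof}

\begin{cor}\label{cor1}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} hold.

(a) If $\cE$ is convex, then a uniform value exists if and only if $V_e^*$ converges as $|e|\to0$ in $\cE$. In particular, it exists on every ray $\{\lambda e_0:0<\lambda<1\}$.

(b) If $P$, $\tau$ and the coefficients defining $\cE$ are real algebraic numbers, then uniform solvability for each player and the existence of a uniform value are decidable.
\end{cor}

\begin{proof}
The first claim of (a) is immediate from Theorem~\ref{thm2}. On a ray, $u_{\lambda e_0}$ converges by (S2). For (b), condition (c) of Theorem~\ref{thm1} and the convergence of $u_e$ on $\cE$ are first-order sentences, so (S1) applies.
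\end{proof}

Next we consider discount factors of power type. Fix a partition $K=K_1\cup\dots\cup K_I$, weights $\omega:K\to(0,\infty)$ and payoffs $g:K\to[0,1]$. For $t\in(0,1)^I$, let $e(t)$ be the evaluation with $\alpha=t_i\omega$ on $K_i$ and $r=\alpha g$. For a compact box $\Pi=\prod_i[p_i^-,p_i^+]\subset(0,\infty)^I$, possibly a single point, let
$$\cE(\Pi):=\{e(\lambda^{p_1},\dots,\lambda^{p_I}):0<\lambda<1,\ p\in\Pi\}.$$

\begin{thm}\label{thm3}
Suppose that Assumption~\ref{ass1} holds. There are finitely many hyperplanes in $\mathbb R^I$, through the origin and with integer normals, such that a uniform value exists on $\cE(\Pi)$ for every compact box $\Pi\subset(0,\infty)^I$ that meets none of them.
\end{thm}

\begin{proof}
By (S3), for each $x$ there is an identity $\sum_{\gamma\in\Gamma_x}t^\gamma F_{x,\gamma}(u_{e(t)}(x))=0$, valid for all small $t$. Here $\Gamma_x$ is a nonempty finite set of multi-indices and each $F_{x,\gamma}$ is a nonzero polynomial in one variable. Take the hyperplanes $(\gamma-\gamma')\cdot p=0$ for all $x$ and all distinct $\gamma,\gamma'\in\Gamma_x$.

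Let $\Pi$ avoid them. Then one index $\gamma_*\in\Gamma_x$ minimizes $\gamma\cdot p$ for all $p\in\Pi$, with a uniform gap. Dividing the identity by $t^{\gamma_*}$ shows that $F_{x,\gamma_*}(u_e(x))\to0$ on $\cE(\Pi)$. The polynomial has finitely many roots, $u_e$ is continuous, and the parameter sets $(0,\lambda_0)\times\Pi$ are connected. So $u_e(x)$ converges to one root.

Enlarge $\Pi$ so that its endpoints are rational, and take a further box $\Pi'$ containing it in its interior, both still avoiding the hyperplanes. Then $\cE(\Pi)$ satisfies Assumption~\ref{ass2}. Consider a combination, with fixed weights at least $c_*>0$, of members of $\cE(\Pi)$ with parameters $\lambda_j$. With $\lambda=\max_j\lambda_j$, it equals $e(t)$ for some $t$ satisfying $c_*\lambda^{p_i^+}\le t_i\le\lambda^{p_i^-}$. For small $\lambda$ it therefore lies in $\cE(\Pi')$, on which the values converge. Theorem~\ref{thm2} applies.
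\end{proof}

\section{Algorithm}\label{sec4}

In this section we construct a uniformly $\varepsilon$-optimal strategy from the test. The test provides a stationary strategy for each average of residuals. Algorithm~\ref{alg1} switches among these strategies so as to protect all the residuals at once.

Let $w:Z\to(0,\infty)$ be a scale, and let $\mathcal L$ be a nonempty set of functions $\ell$ on $Z$ with $|\ell|\le w$. Let $\mathcal C$ be its closed convex hull. We use the Euclidean norm $\|\varphi\|_w^2:=\sum_z\varphi(z)^2/w(z)^2$ and the associated projection $\mathrm{Proj}$ onto $\mathcal C$. Let $0<\xi\le1$. Suppose that for each $\varphi$ in the convex hull of $\mathcal L$ there are a stationary $f_\varphi$ and a function $h_\varphi$ on $X$ such that, for all $x$, $b$ and $\ell\in\mathcal L$,
\begin{equation}\label{eq:oracle}
\|h_\varphi\|\le\xi^3,\qquad(\varphi+\xi^3w+\nabla h_\varphi)(x,f_\varphi,b)\ge0,\qquad\ell(x,f_\varphi,b)\ge-\xi^3 .
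\end{equation}
By compactness such a pair exists for every $\varphi\in\mathcal C$, and we fix one.

\begin{algorithm}[ht]
\caption{Projected gradient-type strategy for P1}\label{alg1}
Choose any $\varphi\in\mathcal C$ and set $G\gets0\in\mathbb R^Z$\;
\For{$n=0,1,2,\dots$}{
play $f_\varphi(\cdot|X_n)$ and observe $B_n$\;
$q(z)\gets f_\varphi(a|X_n)P(y|X_n,a,B_n)$ if $z=(X_n,a,B_n,y)$, and $q(z)\gets0$ otherwise\;
\If{$w\cdot q\le\xi^2$}{$G\gets G+q$\;}
\If{$w\cdot G\ge\xi^2$}{update: $\varphi\gets\mathrm{Proj}(\varphi-\xi^{-1}w^2G)$ and $G\gets0$\;}
}
\end{algorithm}

\begin{lem}\label{lem4}
Suppose that (\ref{eq:oracle}) holds and P1 follows Algorithm~\ref{alg1}. Put $C_0=2|Z|+6$. For each $\ell\in\mathcal L$ there is an adapted process $H_n$ with $|H_n|\le C_0\xi$ such that
$$\sum_{l<n}(\ell+4\xi w)(Z_l)+H_n$$
is a submartingale for every initial state and every strategy of P2.
\end{lem}

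\begin{proof}
With the values of $\varphi$ and $G$ at the start of stage $n$, define
$$H_n:=h_\varphi(X_n)-\frac\xi2\|\varphi-\ell\|_w^2-(\ell-\varphi)\cdot G-3\xi\,w\cdot G .$$
At that moment $w\cdot G<\xi^2$. Since $|\varphi-\ell|\le2w$, the bound on $H_n$ follows.

We first show that an update does not decrease this expression. Just before it, $\xi^2\le w\cdot G\le2\xi^2$, and $\|w^2G\|_w\le w\cdot G$ because $G\ge0$. Projection does not increase the distance to $\ell$. So the new function $\varphi'$ satisfies
\begin{align*}
\frac\xi2\|\varphi'-\ell\|_w^2&\le\frac\xi2\|\varphi-\ell\|_w^2+(\ell-\varphi)\cdot G+\frac{(w\cdot G)^2}{2\xi}\\
&\le\frac\xi2\|\varphi-\ell\|_w^2+(\ell-\varphi)\cdot G+\xi\,w\cdot G .
\end{align*}
Also $\|h_{\varphi'}-h_\varphi\|\le2\xi^3\le2\xi\,w\cdot G$. These two losses are covered by the disappearance of the term $-3\xi\,w\cdot G$.

It remains to consider stage $n$ before a possible update. Given $\cF_n$ and $B_n$, the law of $Z_n$ is $q$. If $w\cdot q\le\xi^2$, the conditional mean of the increment of the process is
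$$(\ell+4\xi w+\nabla h_\varphi)\cdot q-(\ell-\varphi)\cdot q-3\xi\,w\cdot q=(\varphi+\xi w+\nabla h_\varphi)\cdot q\ge0 .$$
If $w\cdot q>\xi^2$, then $G$ does not change, and the conditional mean is
$$(\ell+4\xi w+\nabla h_\varphi)\cdot q\ge-\xi^3+4\xi^3-2\xi^3\ge0 .$$
Both inequalities follow from (\ref{eq:oracle}).
\end{proof}

We run the algorithm in \emph{phases}. A phase is specified by a vector of positive integer \emph{quotas} $\nu=(\nu(z))_{z\in Z}$. It ends as soon as some transition $z$ has occurred $\nu(z)$ times within the phase, so its length is bounded. Given $L\ge1$, an evaluation $e\in\cE$ is \emph{active} in the phase if $\nu(z)d_e(z)\le L$ for all $z$.

\begin{lem}\label{lem5}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} and condition (c) of Theorem~\ref{thm1} hold, and let $L\ge1$. There are $C,\theta>0$ with the following property. For every quota vector with $\|\nu\|$ large enough, P1 has a strategy $\pi_\nu$ such that
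$$\E\sum_{n<T}\ell_e(Z_n)\ge-C\|\nu\|^{-\theta}$$
for every active $e$, every $x$ and $\pi^2$, and every stopping time $T$ not exceeding the length of the phase.
\end{lem}

\begin{proof}
\emph{Step 1: classes of states.} Write $x\sim y$ if $u_e(x)-u_e(y)\to0$ as $|e|\to0$ in $\cE$. Choose a representative in each class, and let $\tilde u_e(x)$ be the value of $u_e$ at the representative of $x$. Then $\|\tilde u_e-u_e\|\to0$. Call a transition $(x,a,b,y)$ \emph{internal} if $x\sim y$, and \emph{crossing} otherwise. There is $\kappa\in(0,1]$ such that for each crossing $z$ there are arbitrarily small $e\in\cE$ with $|\nabla\tilde u_e(z)|\ge2\kappa$.

\emph{Step 2: polynomial rates.} Consider the pairs $(\rho,s)\in(0,1)^2$ such that $\Test(\rho,s,N_0)$ holds and $\|\tilde u_e-u_e\|\le\rho$ on $\cE_s$. They form a semialgebraic set by (S1). For each $\rho$, its section is a nonempty interval with left endpoint $0$. By (S2), it contains $(\rho,\rho^m)$ for some $m$ and all small $\rho$.

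By Assumption~\ref{ass2}, the function
$$s\longmapsto\min\big\{1,\ \inf\{d_e(z):z\in Z,\ e\in\cE,\ |e|\ge s\}\big\}$$
is positive and semialgebraic. After increasing $m$, it exceeds $s^m$ for all small $s$. Put $\rho=(L/\|\nu\|)^{1/m^2}$ and $s=\rho^m$. An active $e$ has $\min_zd_e(z)\le L/\|\nu\|=s^m$. Hence, for large $\|\nu\|$, all active evaluations lie in $\cE_s$, and $(\rho,s)$ lies in the set above.

\emph{Step 3: the strategy.} Let $w(z)=L/\nu(z)$ for internal $z$ and $w(z)=2$ for crossing $z$. Let $\mathcal L$ consist of the functions
$$\tilde\ell_e:=d_e(g_e-u_e^+)+\nabla\tilde u_e=\ell_e+\nabla(\tilde u_e-u_e),\qquad e\text{ active}.$$
Since $\nabla\tilde u_e$ vanishes on internal transitions, $|\tilde\ell_e|\le w$. Also $d_e\le w$.

By Carath\'eodory's theorem, each $\varphi$ in the convex hull of $\mathcal L$ is a combination $\sum_{j\le N_0}c_j\tilde\ell_{e_j}$. Take $f,h$ from $\Test(\rho,s,N_0)$, and set $f_\varphi=f$ and $h_\varphi=h-\sum_jc_j(\tilde u_{e_j}-u_{e_j})$. Then, for every active $e$,
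$$\|h_\varphi\|\le2\rho,\qquad(\varphi+N_0\rho w+\nabla h_\varphi)(x,f_\varphi,b)\ge0,\qquad\tilde\ell_e(x,f_\varphi,b)\ge-3\rho .$$
So (\ref{eq:oracle}) holds with $\xi^3=(N_0+1)\rho$. We take $\|\nu\|$ so large that $2C_0\xi\le\kappa$ and $96|Z|\xi\le\kappa^2$, and let $\pi_\nu$ be Algorithm~\ref{alg1}. With $\Omega:=\E\sum_{n<T}w(Z_n)<\infty$, Lemma~\ref{lem4} and optional stopping give
\begin{equation}\label{eq:phase}
\E\sum_{n<T}\ell_e(Z_n)\ge-2\rho-2C_0\xi-4\xi\Omega\qquad\text{for every active }e.
\end{equation}

\emph{Step 4: there are few crossings.} Internal transitions contribute at most $L|Z|$ to $\Omega$. Fix a crossing transition $z$. All sufficiently small members of $\cE$ are active, so there is an active $e$ with $|\nabla\tilde u_e(z)|\ge2\kappa$. Let $H_n$ be the process of Lemma~\ref{lem4} for $\tilde\ell_e$, and put $Y_n=1+\tilde u_e(X_n)+H_n\in[0,3]$. By that lemma,
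$$\E[Y_{n+1}-Y_n\mid\cF_n]\ge-\E[(d_e+4\xi w)(Z_n)\mid\cF_n].$$
Moreover $|Y_{n+1}-Y_n|\ge\kappa$ when $Z_n=z$. Since $Y_{n+1}^2-Y_n^2=(Y_{n+1}-Y_n)^2+2Y_n(Y_{n+1}-Y_n)$,
$$\E[Y_{n+1}^2-Y_n^2\mid\cF_n]\ge\E\big[\kappa^2\mathbf 1\{Z_n=z\}-6(d_e+4\xi w)(Z_n)\mid\cF_n\big].$$
Sum over $n<T$ and use $\sum_{n<T}d_e(Z_n)\le L|Z|$. The expected number of occurrences of $z$ before $T$ is thus at most $\kappa^{-2}(9+6L|Z|+24\xi\Omega)$. Therefore
$$\Omega\le L|Z|+2|Z|\kappa^{-2}(9+6L|Z|)+\Omega/2 .$$
So $\Omega$ is bounded by a constant that does not depend on $\nu$, $x$, $\pi^2$ or $T$. The lemma follows from (\ref{eq:phase}) with $\theta=1/(3m^2)$.
\end{proof}

\begin{thm}\label{thm4}
Suppose that Assumptions~\ref{ass1} and~\ref{ass2} and condition (c) of Theorem~\ref{thm1} hold. Let $0<\varepsilon<1/2$ and $L=2\log(1/\varepsilon)$. Consider the following strategy of P1. Initially all quotas equal $\nu_0$. In each phase he starts $\pi_\nu$ afresh. When the phase ends, he doubles the quota that was reached. If $\nu_0$ is large enough, this strategy is $3\varepsilon$-optimal for all sufficiently small $e\in\cE$.
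\end{thm}

\begin{proof}
Number the phases $i=0,1,\dots$. Before phase $i$ there have been $i$ doublings, so its quota vector satisfies $\|\nu\|\ge\nu_02^{i/|Z|}$. Choose $\nu_0$ so large that Lemma~\ref{lem5} applies in every phase and
$$\sum_{i\ge0}C\big(\nu_02^{i/|Z|}\big)^{-\theta}\le\varepsilon .$$

Let $e\in\cE$ satisfy $\nu_0\|d_e\|\le L$, and fix $x$ and $\pi^2$. Then $e$ is active in phase $0$. Let $T$ be the starting stage of the first phase in which $e$ is not active. This stopping time is bounded. In the preceding phase some transition $z$ occurred $\nu(z)$ times, where $2\nu(z)d_e(z)>L$. Hence $D_T^e\le\exp(-L/2)=\varepsilon$.

For any stopping time $T'\le T$, apply Lemma~\ref{lem5} conditionally at the start of each phase that begins before $T'$. Summation gives $\E\sum_{n<T'}\ell_e(Z_n)\ge-\varepsilon$. Take $T'=T\wedge\inf\{n:D_n^e\le t\}$ and integrate over $t\in(0,1)$. This yields
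$$\E\sum_{n<T}D_n^e\ell_e(Z_n)\ge-\varepsilon .$$
By (\ref{eq:tel}), $\sum_{n\ge T}D_n^e\ell_e(Z_n)\ge-D_T^e\ge-\varepsilon$. So (\ref{eq:gap}) gives $W_e(x,\pi^1,\pi^2)\ge u_e(x)-2\varepsilon$ for our strategy $\pi^1$. Lemma~\ref{lem1} completes the proof.
\end{proof}

\section{Examples}\label{sec5}

In both examples all sojourn times equal $1$, so that $d_e=\alpha$. The first shows that convergence of the values neither implies uniform solvability nor is needed for it.

\begin{example}\label{ex1}
There is one state, both players have actions $\{0,1\}$, and $r=\alpha g$ with $g(a,b)=\mathbf 1\{a=b\}$. This is repeated matching pennies with action-dependent discount factors $\alpha_{ab}$. The residual is the matrix
$$\ell_e=\begin{pmatrix}\alpha_{00}(1-u_e)&-\alpha_{01}u_e\\-\alpha_{10}u_e&\alpha_{11}(1-u_e)\end{pmatrix}.$$
A matrix game with this sign pattern has value zero exactly when its determinant vanishes. Hence
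\begin{equation}\label{eq:mp}
\Big(\frac{u_e}{1-u_e}\Big)^2=\frac{\alpha_{00}\alpha_{11}}{\alpha_{01}\alpha_{10}} .
\end{equation}

First take the curve $\alpha_{ab}=\lambda^{1+a+b}$. Then $u_e=1/2$ for every $\lambda$, so $V_e^*\to1/2$. The average of the evaluations with parameters $\lambda$ and $\lambda/2$ has
$$\alpha_{00}=\tfrac34\lambda,\qquad\alpha_{01}=\alpha_{10}=\tfrac58\lambda^2,\qquad\alpha_{11}=\tfrac9{16}\lambda^3 .$$
For this average, the right side of (\ref{eq:mp}) is $27/25$. By Theorem~\ref{thm2}, there is no uniform value on the curve.

Next take the larger family of all $\alpha$ with $\alpha_{01}=\alpha_{10}$ and $\min\alpha\ge\|\alpha\|^3$. It satisfies Assumption~\ref{ass2}. Every number in $(0,1)$ is a limit point of its values. The optimal stationary strategy of P1 for $W_e$ also varies: it plays $0$ and $1$ in the ratio $\sqrt{\alpha_{11}/\alpha_{00}}$.

Each $\ell_e$ is now symmetric, with positive diagonal and zero determinant, so it is positive semidefinite. The same is true of every convex combination of these matrices. Such a matrix game has a nonnegative value, because P1 can answer any mixed action by the same mixed action. So the test holds with $h=0$ and $s\le\rho$. By Theorem~\ref{thm1}, this whole family is uniformly solvable for P1. It follows that on the curve it is P2 who cannot play uniformly.
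\end{example}

The second example shows that the sufficiency in Theorem~\ref{thm2}, and the implication from (c) to (a) in Theorem~\ref{thm1}, fail if either part of Assumption~\ref{ass2} is omitted.

\begin{example}\label{ex2}
The states are $1$, $2$ and an absorbing state $*$. In states $1$ and $2$, P1 either stays or moves to the other one, and P2 either continues or quits. Quitting leads to $*$. For $i\in\{1,2\}$ and $0<\lambda\le\beta$, define the evaluation $e(i,\beta,\lambda)$ by
$$(\alpha,g_e)=\begin{cases}(\lambda,\ \mathbf 1\{x=i\})&\text{if P1 stays at }x\in\{1,2\},\\(\beta,\ 0)&\text{if P1 moves},\\(\lambda,\ 1/2)&\text{at }*.\end{cases}$$
The family of all these evaluations satisfies Assumption~\ref{ass2}(a). Its subfamily with $\lambda\ge\exp(-\beta^{-2})$ satisfies Assumption~\ref{ass2}(b).

In any convex combination $e$, the values of $g_e$ for staying at $1$ and at $2$ add up to $1$. So P1 can go to a state with $g_e\ge1/2$ and stay there, while P2 can quit at once. Thus $\|V_e^*-1/2\|\le|e|$, and (\ref{eq:hull}) holds for both families. So does condition (c) of Theorem~\ref{thm1}, since its derivation from (\ref{eq:hull}) did not use Assumption~\ref{ass2}.

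Suppose that $\pi^1$ guarantees $1/2-\varepsilon$ from state $1$ for all small members of the subfamily, where $\varepsilon=1/200$. Let $p_n$ be the probability that P1 makes no move in stages $n,\dots,2n-1$ when P2 never quits. For the evaluation $e(i,1/n,1/n)$, let P2 quit at the first stage $l\ge n$ with $X_l=i$.

Add the resulting payoffs for $i=1,2$ and subtract $1$. The stages before $n$ contribute at most $0$. The two quitting stages contribute at most $1/n$. Every stage from $n$ on that precedes quitting has $g_e=0$. If P1 does not move in stages $n,\dots,2n-1$, then for one $i$ all these stages precede quitting. Therefore, for large $n$,
$$-2\varepsilon\le\frac1n-\frac{\exp(-1)-\exp(-2)}2\,p_n\le\frac1n-\frac{p_n}9 .$$
So $p_n\le1/10$ for all $n\ge n_0$, say.

Now let P2 never quit, and consider the $J$ blocks of stages $[2^jn_0,2^{j+1}n_0)$ with $0\le j<J$. By Markov's inequality, with probability at least $4/5$, P1 moves in at least half of them. For $\beta=J^{-1/2}$ and $\lambda=\exp(-J)$, his payoff is thus at most
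$$2^Jn_0\exp(-J)+\exp(-\sqrt J/2)+1/5 .$$
This tends to $1/5$ as $J\to\infty$, a contradiction. Hence neither family is uniformly solvable for P1.
\end{example}

\section{Conclusion}\label{sec6}

We have studied finite zero-sum SMGs with finite mean sojourn times, and semialgebraic families of state-action-dependent discount factors that vanish together. In this setting, a test built from the Shapley equation decides whether a patient player can play almost optimally without knowing the discount factors. A uniform value exists exactly when the discounted values have a common limit along convex combinations, with fixed weights, of members of the family.

Three questions remain open. First, when the test fails, we do not determine the best payoff that a player can guarantee uniformly. Second, Example~\ref{ex2} shows that families whose discount factors do not vanish together need a different criterion. Third, our results are restricted to finite spaces. An extension to the Polish spaces of \cite{Yu2021} would need further hypotheses, since with compact action sets the values may diverge even for a constant discount factor \citep{Vigeral2013}.

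\end{document}
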